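# Exact, rejection-free sampling of smooth log-concave densities via synchronizing random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every density $\pi\propto e^{-U}$ on $\mathbb R^d$ with $U$ convex and $\nabla U$ $L$-Lipschitz, we construct continuous random maps that preserve $\pi$ exactly and whose compositions forget their starting point. Strong convexity is not assumed. The maps are of the half-step type of Markovic and Sepehri (2017), with a new intensity for which the mean of a step is exactly a gradient step. A step uses directional derivatives of $U$ and one line search, which we take to be exact.

Let $\kappa$ be $L$ times the Poincaré constant of $\pi$. The sampler has one parameter, set from $L$ and a bound on $\kappa$. We prove that two runs sharing their random numbers, started from laws with bounded density relative to $\pi$, approach each other in mean square at exponential rate $c/(d\kappa(1+\log\kappa)^{3/2})$. Up to the logarithm, no admissible value of the parameter does better on Gaussian targets. The backward iterates converge to an exact sample. For $C^2$ potentials, along a segment on which the Poincaré constant stays bounded, this sample is a mean-square Lipschitz function of $\nabla U$, with a constant that is optimal up to a logarithm. Truncated densities are reached through a penalty and a final acceptance step.

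## 1 Introduction

Many Monte Carlo procedures run several copies of a Markov chain on the same random numbers. Examples are coupling from the past (Propp and Wilson, 1996), unbiased estimation (Glynn and Rhee, 2014), convergence diagnostics (Sixta et al., 2023) and differentiation through a sampler (Zoltowski et al., 2021). They work when the copies come together, and this is hard to combine with exactness. The unadjusted Langevin algorithm contracts on smooth strongly log-concave targets, but it is biased. A Metropolis correction removes the bias and makes the update discontinuous, since one copy may reject while another accepts (Neal, 2017).

This paper gives a sampler with both properties for every log-concave density whose potential has a Lipschitz gradient.

The natural language is that of iterated random functions. Given independent and identically distributed maps $f_1,f_2,\dots$, put
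$$F_n=f_n\circ\dots\circ f_1,\qquad B_n=f_1\circ\dots\circ f_n .$$
The forward iterates $F_n(x)$ form a Markov chain. Diaconis and Freedman (1999) show, under moment conditions, that if the logarithm of the Lipschitz constant of $f_1$ has negative mean, then the backward iterates $B_n(x)$ converge to a sample from the stationary law.

Markovic and Sepehri (2017) found exact, rejection-free maps of the form
$$f(x)=x+\tau v/2. \tag{1}$$
Here $v$ is a random direction and $\tau$ is the first arrival of a Poisson process along the ray, as in Peters and de With (2012) and Bouchard-Côté et al. (2018). They showed that each splitting of the potential on a line into an increasing and a decreasing part gives such a map. They left the speed of convergence open and did not study contraction.

We choose the splitting so that the mean arrival times in the two directions have a constant product $\gamma^{-2}$. The resulting map preserves $\pi$ and also satisfies
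$$\mathbb E f(x)=x-h\nabla U(x),\qquad h=\frac1{4d\gamma^2}. \tag{2}$$
Let $U$ be convex with $L$-Lipschitz gradient, let $C_P$ be the Poincaré constant of $\pi$, and put $\kappa=LC_P$. Our main result is that, for $\gamma^2=CL\sqrt{1+\log\kappa}$ and starting points with densities at most $W\pi$,
$$\mathbb E|F_n(X_0)-F_n(Y_0)|^2\le 12\,W d\,C_P\sqrt n\,\exp\Big(-\frac{c\,n}{d\kappa(1+\log\kappa)^{3/2}}\Big).$$
The result concerns this new member of the family. We prove nothing about the original, parameter-free intensity.

Common random numbers have mostly been analyzed for continuous-time dynamics. The exact Hamiltonian flow contracts under smoothness and strong convexity (Chen and Vempala, 2022). For diffusions, see Flandoli et al. (2017), Assaraf et al. (2018) and Monmarché (2026). The quantitative criteria there use the worst direction at each point, such as the least eigenvalue of $\nabla^2U$. That eigenvalue can vanish outside a set of exponentially small mass while $\kappa$ stays bounded (Example 2). Reflection couplings (Eberle, 2016) need no strong convexity, but they depend on the pair of points and do not come from one random map. We know of no earlier exact discrete-time sampler proved to synchronize at a polynomial rate on all smooth log-concave targets.

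Our proof follows the conditional second moment of the Jacobian of $F_n$, which is a field of positive semidefinite matrices. We show that its $L^p$ norm decays for $p$ slightly above one. Two ingredients are borrowed. The first is a Poincaré inequality for vector fields, of a type known on convex domains (Guerini and Savo, 2004). The second is the use of duality to pass from such an inequality to a chain on random lines, as Kook and Vempala (2026) do for hit-and-run. Square roots of matrix fields also appear, for another purpose, in Milman (2026).

### 1.1 Outline of the paper

Section 2 defines the sampler, and Section 3 proves invariance and (2). Section 4 contains the synchronization theorem. Section 5 treats the dependence of the sample on the target, and truncated targets. Two technical lemmas are proved in the appendix.

## 2 Sampler

Throughout, $U:\mathbb R^d\to\mathbb R$ is convex, $\nabla U$ is $L$-Lipschitz, and $\pi\propto e^{-U}$ is a probability density. We let $C_P$ be any constant such that
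$$\operatorname{Var}_\pi\varphi\le C_P\int|\nabla\varphi|^2d\pi$$
for all locally Lipschitz $\varphi$, and put $\kappa=LC_P$. The Cramér–Rao inequality gives $\kappa\ge1$. The best $C_P$ is always finite. By the recent solutions of the conjecture of Kannan et al. (1995), it is within a universal factor of the largest eigenvalue of the covariance of $\pi$ (Bizeul et al., 2026; see Milman, 2026, for the other proofs).

The letters $c,C$ denote positive universal constants. We write $\sigma$ for the uniform law on $\mathbb S^{d-1}$ and $\|\cdot\|$ for the Hilbert–Schmidt norm.

Fix $\gamma>0$ such that $\varepsilon:=L/\gamma^2\le1/4$. For a point $x$ and a unit vector $v$, define along the ray
$$\theta_t=\operatorname{arcsinh}\frac{\partial_vU(x+tv)}{2\gamma},\qquad a_t=\gamma e^{\theta_t},\qquad b_t=\gamma e^{-\theta_t},\qquad q_t=a_t+b_t .$$
Thus $a-b=\partial_vU$ and $ab=\gamma^2$. Since $\theta'=\partial_v^2U/q$ for almost every $t$,
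$$0\le\theta'\le\varepsilon\min\{a,b,\gamma/2\},\qquad 0\le a'\le L,\qquad |q'|\le L. \tag{3}$$

The random parameter of the map is an independent triple $(V,v,\mathcal N)$. Here $V$ is uniform on $(0,1)$, $v\sim\sigma$, and $\mathcal N$ is a Poisson process of rate $\gamma$ on $(0,\infty)$. Write $\underline t=\lfloor\gamma t\rfloor/\gamma$ and put
$$\Lambda(t)=\int_0^ta_{\underline u}\,du-\theta_t+\theta_0-\sum_{u\in\mathcal N,\ u\le t}\log\Big(1-\frac{a_u-a_{\underline u}}{\gamma}\Big). \tag{4}$$
The map $f$ is given by (1) with
$$\tau=\min\{t\ge0:\Lambda(t)\ge-\log V\}.$$

Call the points of $\mathcal N$ and of the grid $\gamma^{-1}\{0,1,\dots\}$ *nodes*. By (3), $0\le a_u-a_{\underline u}\le\varepsilon\gamma$ and $a_{\underline t}\ge e^{-\varepsilon/2}a_t$. So $\Lambda$ jumps only upwards, and between nodes
$$a_t/2\le\Lambda'(t)\le a_t . \tag{5}$$
The nodes do not depend on $x$, and $\Lambda(t)$ is Lipschitz in $x$, uniformly for bounded $t$. Hence (5) shows that $\tau$ and $f$ are locally Lipschitz in $x$.

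The sum in (4) is a Poisson estimator, as in Beskos et al. (2006), and it avoids numerical integration. The generating functional of $\mathcal N$ gives
$$S(t):=\mathbb P(\tau>t\mid v)=\mathbb E[e^{-\Lambda(t)}\mid v]=\frac{a_t}{a_0}\exp\Big(-\int_0^ta_u\,du\Big). \tag{6}$$
Thus $\tau$ has the law of the first arrival of a Poisson process with intensity $a_t-\theta_t'$.

**Example 1 (Gaussian distribution).** Let $U(x)=x^THx/2$, and let $C_P^{-1}$ be the least eigenvalue of $H$. Identity (2), proved in the next section, gives
$$\mathbb E[F_n(x)-F_n(y)]=(\mathrm{Id}-hH)^n(x-y).$$
For independent $X_0,Y_0\sim\pi$, Jensen's inequality yields
$$\mathbb E|F_n(X_0)-F_n(Y_0)|^2\ge2C_P\Big(1-\frac{\varepsilon}{4d\kappa}\Big)^{2n}.$$
So for every admissible $\gamma$ the rate is at most of order $1/(d\kappa)$.

**Example 2 (Huber potential).** Let $U(x)=\sum_iu(x_i)$, where $u(t)=t^2/2$ for $|t|\le1$ and $u(t)=|t|-1/2$ otherwise. The Poincaré inequality tensorizes, so we can take $\kappa\le C$. The Hessian is singular outside $[-1,1]^d$, a set whose mass is exponentially small in $d$. Moreover $U$ is affine on arbitrarily large balls, so every $F_n$ is a translation on some open set and has Lipschitz constant at least one. Nevertheless, Theorem 5 shows that two stationary runs come close in $O(d\log d)$ steps.

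**Remark 3 (Cost of a step).** To find $\tau$, evaluate $\partial_vU$ at successive nodes until $\Lambda$ passes $-\log V$. Then either $\tau$ is a node, or it solves a monotone scalar equation between two nodes. Like Markovic and Sepehri, we assume that this equation is solved exactly. Bisection gains one binary digit per evaluation.

The expected number of nodes visited is at most $2+2\gamma\mathbb E\tau$. At stationarity this is less than five. Indeed, (6) gives $\gamma\mathbb E\tau=\mathbb E\cosh\theta_0$, and $\mathbb E(\partial_vU)^2\le L$ bounds this by $\sqrt{1+\varepsilon/4}$.

## 3 Invariance and the mean of a step

Fix a line parallel to $v$ and identify it with $\mathbb R$. We regard $\pi,\theta,a,b,q$ as functions on this line. Reversing $v$ changes the sign of $\theta$, so the intensities for moves to the right and to the left are
$$r_+=a-\theta'\in[a/2,a],\qquad r_-=b-\theta'\in[b/2,b].$$
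They satisfy $r_+-r_-=U'$. Consequently, for $x\le y\le z$,
$$\pi(x)e^{-\int_x^zr_+}=\pi(z)e^{-\int_x^zr_-}=\pi(y)\exp\Big(-\int_x^yr_--\int_y^zr_+\Big). \tag{7}$$

The invariance below is an instance of the decomposition theorem of Markovic and Sepehri (2017). We give a proof that does not differentiate the intensities.

**Theorem 4.** *If $\gamma^2\ge4L$, then $\pi$ is stationary for the chain, and (2) holds for every $x$.*

**Proof.** Condition on the line. The two directions have probability $1/2$ each. The chain arrives at $y$ in one of two ways, for some $w>0$: it starts at $y-w$ with first arrival at $y+w$, or it starts at $y+w$ with first arrival at $y-w$. The map $(y,w)\mapsto(y-w,y+w)$ has Jacobian $2$. By (7), the density after one step is
$$\pi(y)\int_0^\infty\big(r_+(y+w)+r_-(y-w)\big)\exp\Big(-\int_0^w\big(r_+(y+u)+r_-(y-u)\big)du\Big)dw=\pi(y).$$

Integrating (6) gives
$$\mathbb E[\tau\mid v]=\frac1{a_0}=\frac{\cosh\theta_0}{\gamma}-\frac{\partial_vU(x)}{2\gamma^2}.$$
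The first term is even in $v$, and $\mathbb E\,vv^T=\mathrm{Id}/d$. Hence $\mathbb E[\tau v/2]=-\nabla U(x)/(4d\gamma^2)$. ∎

## 4 Synchronization via the Poincaré inequality

**Theorem 5.** *There are universal constants $c_0,c_1\in(0,1/4]$ with the following property. Let $U$ be convex with $L$-Lipschitz gradient, suppose that*
$$\varepsilon=\frac L{\gamma^2}\le\frac{c_0}{\sqrt{1+\log\kappa}},\qquad\text{and put}\qquad\rho=\frac{c_1\varepsilon^3}{d\kappa}.$$
*Let $(X_0,Y_0)$ be independent of the maps, and let each of $X_0,Y_0$ have density at most $W\pi$.*

*(a) For all $n\ge1$,*
$$\mathbb E|F_n(X_0)-F_n(Y_0)|^2\le12\,Wd\,C_P\sqrt n\,e^{-\rho n}. \tag{8}$$

*(b) There is a random point $Z\sim\pi$, determined by the maps, such that $B_n(x)\to Z$ almost surely for almost every $x$. The right side of (8) also bounds $\mathbb E|B_n(X_0)-Z|^2$.*

Since $F_n$ and $B_n$ have the same law, (b) also bounds the squared Wasserstein distance from the law of the chain to $\pi$.

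**Remark 6.** For a run of prescribed length $n$, only $L$ needs to be known: take $\varepsilon=c_0/\sqrt{1+\log n}$. If $\kappa\le n$, the theorem applies. If $\kappa>n$, then $\rho n\le1$, and (8) holds because invariance bounds its left side by $4WdC_P$.

If $x^*$ minimizes $U$, the Gaussian law with mean $x^*$ and covariance $\mathrm{Id}/L$ is a valid start with $W=(e\kappa)^{d/2}$. To see this, use $\pi(x)\ge\pi(x^*)e^{-L|x-x^*|^2/2}$. Also, $-\log\pi(x^*)$ is at most the entropy of $\pi$, which is at most that of a Gaussian with covariance $C_P\mathrm{Id}$.

### 4.1 Two estimates for one step

The construction commutes with rescaling of space. In the proofs of this section, Section 5.2 and the appendix we therefore take $\gamma=1$, so that
$$L=\varepsilon,\qquad C_P=\kappa/\varepsilon,\qquad h=1/(4d).$$
We also assume $U\in C^2$, and remove this assumption in Section 4.3. Write $H=\nabla^2U$.

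Let $X\sim\pi$ be independent of $f$, and put $X'=f(X)$. The Jacobian of $f$ at $X$ is
$$J=\mathrm{Id}+vg^T,\qquad g=\nabla_x\tau/2 .$$
For a scalar, vector or matrix field $\varphi$, and a symmetric matrix field $A$, define
$$\mathcal E(\varphi)=\mathbb E\|\varphi(X')-\varphi(X)\|^2,\qquad \mathcal H(A)=\int\operatorname{tr}(AHA)\,d\pi .$$

**Lemma 7.**

*(a) $\mathbb E[vg^T\mid X]=-hH(X)$ and $\mathbb E[|g|^4\mid X]\le C\varepsilon^4$.*

*(b) For measurable $\varphi\ge0$, $\ \mathbb E[|g|^2\varphi(X',v)]\le C\varepsilon^2\iint\varphi\,d\pi\,d\sigma$.*

*(c) For every symmetric matrix field $A\in L^2(\pi)$,*
$$\mathbb E|A(X)g|^2\le C\big(\varepsilon h\,\mathcal H(A)+\varepsilon^2\mathcal E(A)\big).$$

**Lemma 8.** *Every vector field $\varphi\in L^2(\pi;\mathbb R^d)$ satisfies*
$$\frac h{C_P}\int|\varphi|^2d\pi\le C\Big(\mathcal E(\varphi)+h\int\varphi^TH\varphi\,d\pi\Big).$$

Both lemmas are proved in Appendix A. Note that no mean is subtracted in Lemma 8.

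### 4.2 Decay of matrix fields

Put $s=C_1\varepsilon^2$ and $p=1+s$. The universal constant $C_1$ is chosen below, and $c_0$ is then taken small enough that $C_1c_0^2\le1/2$.

Let $M(\cdot)\in L^p(\pi)$ be a field of positive semidefinite matrices. Inside expectations, write $M=M(X)$ and $N=M(X')$. Define
$$\Phi=\int\operatorname{tr}M^p\,d\pi,\qquad \Delta=\frac1p\operatorname{tr}M^p+\frac sp\operatorname{tr}N^p-\operatorname{tr}(MN^s),\qquad \Gamma=(v^TN^sv)(g^TMg).$$

**Lemma 9.** *Under the assumptions of Theorem 5, we have $\Delta,\Gamma\ge0$ and*
$$\mathbb E\operatorname{tr}(N^sJMJ^T)-\Phi+\mathbb E\big[\tfrac14\Delta+\Gamma\big]\le-\rho\,\Phi. \tag{9}$$

**Proof.** For numbers $m,n\ge0$, let $\delta=m^p/p+sn^p/p-mn^s$. We claim that
$$\delta\ge\frac sp\big(m^{p/2}-n^{p/2}\big)^2,\qquad \delta\ge\frac12m^{1-s}(n^s-m^s)^2,\qquad mn^s\le e\,m^p+e^{-1/s}n^p .$$

The first is the refined Young inequality of Kittaneh and Manasrah (2010). It reduces to $\frac{1-s}pm^p+\frac{2s}p(mn)^{p/2}\ge mn^s$, which is the inequality of arithmetic and geometric means. For the second, scale to $m=1$. Then
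$$\delta=\int_1^{n^s}(t^{1/s}-1)\,dt\ge\int_1^{n^s}(t-1)\,dt .$$
For the third, distinguish the cases $n\le e^{1/s}m$ and $n>e^{1/s}m$.

Let $(e_i)$ and $(e_j')$ be orthonormal eigenbases of $M$ and $N$, and apply these inequalities to each pair of eigenvalues. Sum the first two with weights $\langle e_i,e_j'\rangle^2$, and the third with weights $\langle g,e_i\rangle^2\langle v,e_j'\rangle^2$. With $A(\cdot)=M(\cdot)^{p/2}$, we get
$$\Delta\ge\frac s2\|A(X')-A(X)\|^2,\qquad \big\|M^{(1-s)/2}(N^s-M^s)\big\|^2\le2\Delta, \tag{10}$$
$$\Gamma\le e\,|A(X)g|^2+e^{-1/s}|g|^2|A(X')v|^2. \tag{11}$$

Now expand $JMJ^T$ and use $X'\sim\pi$:
$$\mathbb E\operatorname{tr}(N^sJMJ^T)-\Phi=-\mathbb E\Delta+2\,\mathbb E[g^TMN^sv]+\mathbb E\Gamma .$$
Since $M=A(X)M^{(1-s)/2}$, (10) gives
$$2g^TMN^sv\le2g^TM^pv+2|A(X)g|\sqrt{2\Delta}\le2g^TM^pv+\tfrac14\Delta+8|A(X)g|^2 .$$
By Lemma 7(a), $\mathbb E[g^TM^pv]=-h\mathcal H(A)$. By Lemma 7(b), $\mathbb E[|g|^2|A(X')v|^2]\le C\varepsilon^2h\Phi$. Using also (10), (11) and Lemma 7(c), the left side of (9) is at most
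$$-\frac s4\mathcal E(A)-2h\mathcal H(A)+C\big(\varepsilon h\mathcal H(A)+\varepsilon^2\mathcal E(A)\big)+C\varepsilon^2e^{-1/s}h\Phi ,$$
where $C$ does not depend on $C_1$.

Choose $C_1=8C$, and then $c_0\le1/C$. The first three terms now add up to at most $-\frac s8(\mathcal E(A)+h\mathcal H(A))$. Apply Lemma 8 to each column of $A$, and note that $\int\|A\|^2d\pi=\Phi$. The left side of (9) is then at most
$$-\varepsilon^2h\Big(\frac{c\,\varepsilon}\kappa-Ce^{-1/(C_1\varepsilon^2)}\Big)\Phi .$$
If $c_0$ is small, the assumption on $\varepsilon$ makes $e^{-1/(2C_1\varepsilon^2)}$ smaller than both $1/\kappa$ and $c\varepsilon/(2C)$. The bracket is then at least $c\varepsilon/(2\kappa)$, which proves (9). ∎

### 4.3 Proof of Theorem 5

Define an operator on symmetric matrix fields by
$$(\mathcal SM)(X')=\mathbb E[JM(X)J^T\mid X'].$$
It preserves positive semidefiniteness. By Jensen's inequality and Lemma 7(a), it is bounded on $L^p(\pi)$. Each $F_k(X)$ has law $\pi$ and is independent of $f_{k+1}$, so the chain rule applies almost surely. Induction gives
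$$\int\operatorname{tr}(\mathcal S^n\mathrm{Id})\,d\pi=\mathbb E\|\nabla F_n(X)\|^2 .$$

Pass to continuous time by setting
$$M_t=e^{-t}\sum_{n\ge0}\frac{t^n}{n!}\,\mathcal S^n\mathrm{Id},\qquad\Phi(t)=\int\operatorname{tr}M_t^p\,d\pi .$$
Then $\partial_tM_t=\mathcal SM_t-M_t$ in $L^p$. The functional $M\mapsto\int\operatorname{tr}|M|^pd\pi$ is continuously differentiable on $L^p$. Therefore Lemma 9 gives
$$\frac{\Phi'(t)}p=\int\operatorname{tr}\big(M_t^s(\mathcal SM_t-M_t)\big)d\pi\le-\rho\,\Phi(t).$$
Since $\Phi(0)=d$, Hölder's inequality yields
$$\int\operatorname{tr}M_t\,d\pi\le d^{s/p}\Phi(t)^{1/p}\le d\,e^{-\rho t}.$$

All terms of the series are positive semidefinite. Take $t=n$, keep only the $n$th term, and use $e^{-n}n^n/n!\ge1/(3\sqrt n)$. This gives
$$\mathbb E\|\nabla F_n(X)\|^2\le3d\sqrt n\,e^{-\rho n}.$$
Apply the Poincaré inequality to each coordinate of the random map $F_n$. With $\bar F_n=\int F_n\,d\pi$,
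$$\mathbb E\int|F_n-\bar F_n|^2d\pi\le\delta_n^2:=3d\,C_P\sqrt n\,e^{-\rho n}. \tag{12}$$

If $U$ is not $C^2$, let $U_j$ be its convolution with a Gaussian of covariance $\mathrm{Id}/j$. These potentials are convex with $L$-Lipschitz gradients, and $U_j\to U$ and $\nabla U_j\to\nabla U$ uniformly. Hence $\pi_j/\pi\to1$ uniformly, and $\pi_j$ has Poincaré constant at most $(1+o(1))C_P$. By (5), the maps converge locally uniformly. The left side of (12) equals $\frac12\mathbb E\iint|F_n(x)-F_n(y)|^2d\pi\,d\pi$. So, after halving $c_0$, Fatou's lemma gives (12) for $U$.

Part (a) follows by comparing both $F_n(X_0)$ and $F_n(Y_0)$ with $\bar F_n$.

For (b), note that (12) also holds for $B_n$ and $\bar B_n=\int B_n\,d\pi$. If $k\ge n$, then $B_k(X)=B_n(\tilde X)$, where $\tilde X\sim\pi$ is independent of $B_n$. Hence $\mathbb E|B_k(X)-\bar B_n|^2\le\delta_n^2$, and Jensen's inequality gives $\mathbb E|\bar B_k-\bar B_n|^2\le\delta_n^2$.

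The $\delta_n$ are summable. So $\bar B_n$ converges almost surely and in $L^2$ to a limit $Z$, with $\mathbb E|Z-\bar B_n|^2\le\delta_n^2$. For the same reason $B_n(X)\to Z$ almost surely, and therefore $Z\sim\pi$. Finally,
$$\mathbb E|B_n(X_0)-Z|^2\le(\sqrt W+1)^2\delta_n^2\le4W\delta_n^2 .\qquad∎$$

## 5 Perturbed and truncated targets

### 5.1 Background

The application that motivated Markovic and Sepehri is inference after the randomized LASSO. With Gaussian randomization, the density to be sampled is a Gaussian restricted to the product of an orthant and a cube, and changing the data adds a linear term to its potential. This suggests two general questions: how the sample moves when the potential changes, and how to handle a convex constraint.

### 5.2 One random stream for many targets

For fixed $\gamma$, the law of $(V,v,\mathcal N)$ does not depend on $U$. One sequence of such triples therefore produces an exact sample from each target to which Theorem 5 applies.

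**Theorem 10.** *Let $U^0,U^1$ be convex $C^2$ potentials with $L$-Lipschitz gradients and $|\nabla U^1-\nabla U^0|\le\eta$. For $\alpha\in[0,1]$ put $U^\alpha=(1-\alpha)U^0+\alpha U^1$, and suppose that every $\pi^\alpha\propto e^{-U^\alpha}$ has Poincaré constant at most $C_P$. If $\varepsilon\le c_0/\sqrt{1+\log(d\kappa)}$, then the backward limits built from the same random numbers satisfy*
$$\big(\mathbb E|Z^1-Z^0|^2\big)^{1/2}\le C\varepsilon^{-2}C_P\,\eta .$$

For the largest permitted $\varepsilon$, the bound is $C(1+\log(d\kappa))C_P\eta$. A linear tilt of size $\eta$ can move the mean of a Gaussian by $C_P\eta$. So no coupling improves the bound by more than the logarithm in general.

**Proof.** Write $\dot U=U^1-U^0$. Fix $\alpha$, take $X\sim\pi^\alpha$, and put $\zeta=\partial_\alpha\tau/2$. Appendix A.3 shows that, for almost every $\alpha$,
$$\mathbb E[\zeta v\mid X]=-h\nabla\dot U(X),\qquad\mathbb E\zeta^2\le Ch\eta^2,\qquad\mathbb E\zeta^4\le C\eta^4. \tag{13}$$
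Our assumption on $\varepsilon$ gives $d^s\le e$. Since $\mathbb E|\zeta|^{2p}\le(\mathbb E\zeta^2)^{1-s}(\mathbb E\zeta^4)^s$, we obtain
$$(\mathbb E|\zeta|^{2p})^{1/p}\le Ch\eta^2. \tag{14}$$

The derivative $u_n=(\partial_\alpha F_n^\alpha)(X)$ satisfies $u_0=0$ and $u_{n+1}=Ju_n+\zeta v$, where $J,\zeta,v$ belong to step $n+1$. Its fourth moment grows at most exponentially. Let $M_t(x)$ and $\mu_t(x)$ be the averages, over $n$ with the Poisson law of mean $t$, of
$$\mathbb E[u_nu_n^T\mid F_n^\alpha(X)=x]\qquad\text{and}\qquad\mathbb E[u_n\mid F_n^\alpha(X)=x].$$
Jensen's inequality gives $\mu_t\mu_t^T\preceq M_t$. Thus $\mu_t=M_t^{1/2}y$ with $|y|\le1$.

Use the notation of Section 4.2 for the field $M_t$, and write $\mu=\mu_t(X)$. Differentiating as in Section 4.3,
$$\frac{\Phi'}p=\mathbb E\operatorname{tr}(N^sJMJ^T)-\Phi+2\,\mathbb E[\zeta\,v^TN^s\mu]+\mathbb E\big[(2\zeta\,g^T\mu+\zeta^2)\,v^TN^sv\big].$$
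Since $(g^T\mu)^2\le g^TMg$, the last integrand is at most $\Gamma+2\zeta^2\|N\|_{\rm op}^s$. By (10),
$$2\zeta\,v^T(N^s-M^s)\mu\le2|\zeta|\sqrt{2\Delta}\,\|M\|_{\rm op}^{s/2}\le\tfrac14\Delta+8\zeta^2\|M\|_{\rm op}^s .$$
By (13),
$$2\,\mathbb E[\zeta\,v^TM^s\mu]\le2h\eta\,\mathbb E\|M\|_{\rm op}^{s+1/2}.$$

Put $R=\Phi^{1/(2p)}$. Lemma 9, Hölder's inequality and (14) now give
$$\Phi'/p\le\Phi^{s/p}\big(-\rho R^2+2h\eta R+Ch\eta^2\big).$$
We have $\Phi(0)=0$ and $h/\rho=C_P/(4c_1\varepsilon^2)\ge1$. So $R\le Ch\eta/\rho$ at all times, and
$$\int\operatorname{tr}M_t\,d\pi^\alpha\le d^{s/p}R^2\le C\varepsilon^{-4}C_P^2\eta^2. \tag{15}$$

The means $\bar B_n^\alpha=\int B_n^\alpha\,d\pi^\alpha$ satisfy
$$\bar B_n^1-\bar B_n^0=\int_0^1\Big(\int\partial_\alpha B_n^\alpha\,d\pi^\alpha-\operatorname{Cov}_{\pi^\alpha}(B_n^\alpha,\dot U)\Big)d\alpha .$$
The families $(B_n^\alpha)_\alpha$ and $(F_n^\alpha)_\alpha$ have the same law, and $\operatorname{Var}_{\pi^\alpha}\dot U\le C_P\eta^2$. So by (12),
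$$\mathbb E|\bar B_n^1-\bar B_n^0|^2\le2\int_0^1\mathbb E|u_n|^2d\alpha+2\delta_n^2C_P\eta^2 .$$
Average over $n$ with the Poisson law of mean $t$, use (15), and let $t\to\infty$. The left side tends to $\mathbb E|Z^1-Z^0|^2$, and the last term tends to zero. ∎

### 5.3 Convex constraints

Let $U$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradient. Let $K$ be a closed convex set containing the ball of radius $r$ about $x_0$. Here we require only that $e^{-U}$ be integrable on $K$, and we let $\pi_K\propto e^{-U}\mathbf 1_K$. Put
$$\ell=U(x_0)-\inf_KU,\qquad\beta=\frac{16(d+\ell)^2}{r^2},\qquad\tilde U=U+\frac\beta2\operatorname{dist}(\cdot,K)^2 .$$
Computing $\nabla\tilde U$ requires the projection onto $K$.

**Corollary 11.** *Theorem 5 applies to $\tilde U$, with $L+\beta$ in place of $L$ and $\kappa=C(L+\beta)C_P(\pi_K)$. Its backward limit $Z$ lies in $K$ with probability at least $1/2$. Given this event, $Z$ has law exactly $\pi_K$.*

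**Proof.** The function $\tilde U$ is convex, has $(L+\beta)$-Lipschitz gradient, and equals $U$ on $K$. Take $x_0=0$. For $y\in K$ and $t\ge0$, convexity gives $U((1+t)y)\ge U(y)-t\ell$. Also, every point within distance $tr$ of $K$ lies in $(1+t)K$. Therefore
$$\int_{\operatorname{dist}(x,K)\le tr}e^{-U}\le e^{(d+\ell)t}\int_Ke^{-U}.$$
Let $T\ge0$ be a random variable with $\mathbb P(T\ge u)=e^{-u^2/2}$. Substituting $t=T/(r\sqrt\beta)$ and averaging gives
$$\int e^{-\tilde U}\le\mathbb Ee^{T/4}\int_Ke^{-U}\le2\int_Ke^{-U}.$$
So $\tilde\pi\propto e^{-\tilde U}$ gives $K$ mass at least $1/2$.

By Milman (2009), two log-concave probability measures at total variation distance at most $1/2$ have Poincaré constants within a universal factor of each other. Apply this to $\tilde\pi$ and $\pi_K$. ∎

For the uniform law on a convex body with identity covariance in dimension $d\ge2$, one can take $\ell=0$ and $r=1$ (Kannan et al., 1995). Also $C_P(\pi_K)\le C$ by the results cited in Section 2. The backward iteration then converges at rate $c/(d^3\log^{3/2}d)$.

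## 6 Conclusion

The half-step construction yields exact, continuous random maps that synchronize on every log-concave target whose potential has a Lipschitz gradient. Up to a logarithm, the rate is the one forced by Gaussian targets with the same $d$ and $\kappa$. The sampler is no longer free of parameters, since it needs an upper bound on $L$. We do not know whether the logarithm in Theorem 5 can be removed, or whether constraints can be handled without a final acceptance step.

## Appendix A Proofs

Here $\gamma=1$ and $U\in C^2$. On an oriented line, $a$ increases and $b=1/a$ decreases. We have
$$1/q\le\min\{a,b,1/2\},\qquad aq=1+a^2,\qquad|U'|\le q .$$
By (3), the functions $a,b,q$ vary by bounded factors on intervals of bounded length.

### A.1 Smoothing along a line

Let $\mathcal E_v(\varphi)$ be defined as $\mathcal E(\varphi)$, but for a step whose direction is uniform on $\{v,-v\}$. Thus $\mathcal E=\int\mathcal E_v\,\sigma(dv)$. We claim that for each $\varphi\in L^2(\pi)$ there is a function $\varphi_v$, locally absolutely continuous on almost every line parallel to $v$, such that
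$$\int\Big(|\varphi-\varphi_v|^2+\frac{|\partial_v\varphi_v|^2}{q^2}\Big)d\pi\le C\,\mathcal E_v(\varphi). \tag{16}$$

Work on one line. For $x<y$, the transition densities are
$$P(x,y)=r_+(2y-x)\,e^{-\int_x^{2y-x}r_+},\qquad P(y,x)=r_-(2x-y)\,e^{-\int_{2x-y}^yr_-}.$$
If $y-x\le2/q(x)$, all the points involved are within $4/q(x)\le2$ of $x$. On this window $a,b,q,\pi$ vary by bounded factors, and both integrals are bounded. Hence
$$\pi(x)P(x,y)+\pi(y)P(y,x)\ge c\,\pi(x)q(y). \tag{17}$$

Let $\xi$ be a primitive of $q$. By (3), $0<\xi(y)-\xi(x)<1$ implies $y-x\le2/q(x)$. Put $\chi(u)=6u(1-u)\mathbf 1_{[0,1]}(u)$ and
$$\varphi_v(x)=\int\chi\big(\xi(y)-\xi(x)\big)\varphi(y)q(y)\,dy .$$
Since $\int\chi=1$ and $\int\chi'=0$, the Cauchy–Schwarz inequality gives
$$|\varphi(x)-\varphi_v(x)|^2+\frac{|\varphi_v'(x)|^2}{q(x)^2}\le C\int_{0<\xi(y)-\xi(x)<1}|\varphi(y)-\varphi(x)|^2q(y)\,dy .$$
Multiply by $\pi(x)$, use (17), and integrate over $x$ and over all parallel lines. This proves (16).

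### A.2 The points examined during a step

Let $\nu$ be Lebesgue measure on $[0,\infty)$ plus counting measure on $\{0,1,\dots\}$. Along the ray from $x$ in direction $v$, put
$$I_t=\int_0^t\frac{du}{q_u},\qquad\hat S(t)=S(t)e^{I_t/4}.$$
Comparing each atom with the integral over the next unit interval gives
$$\int q_t^{-1}e^{-I_t/8}\,\nu(dt)\le C. \tag{18}$$
The same bound holds if the grid is shifted.

For $x\le y\le z=x+t$ on a line, (7) and $1/q\le\min\{a,b\}$ give
$$\pi(x)\hat S(t)\le\pi(y)e^{-D/4},\qquad D=D(x,y,z)=\int_x^yb+\int_y^za . \tag{19}$$

Define a measure on triples $(x,v,t)$ by
$$d\Omega=q_t^{-1}\hat S(t)\,\nu(dt)\,\pi(dx)\,\sigma(dv),$$
and write $z=x+tv$.

**Lemma 12.** *The marginals of $(x,v)$ and of $(z,v)$ under $\Omega$ are at most $C\,\pi\otimes\sigma$. Moreover, for $\varphi\in L^2(\pi)$,*
$$\int|\varphi(z)-\varphi(x)|^2d\Omega\le C\,\mathcal E(\varphi).$$

**Proof.** For the first marginal, take $y=x$ in (19) and use (18). For the second, take $y=z$. The density relative to $\pi\otimes\sigma$ is then at most
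$$\frac1{q(z)}\int e^{-b(z)t/4}\,\nu(dt)\le\frac{1+8a(z)}{q(z)}\le9 .$$

By these two bounds and (16), it suffices to prove the last inequality with $\varphi_v$ in place of $\varphi$ on its left side. On a line, put $\psi=\sqrt\pi\,|\varphi_v'|/q$. Splitting $q=a+b$ shows that $\int_x^zq(y)e^{-D/8}dy\le16$. By (19) and Cauchy–Schwarz,
$$\pi(x)\hat S(t)|\varphi_v(z)-\varphi_v(x)|^2\le\Big(\int_x^z\psi q\,e^{-D/8}dy\Big)^2\le16\int_x^z\psi^2q\,e^{-D/8}dy .$$
In view of (16), it remains to show that for each $y$,
$$\iint\mathbf 1_{\{x\le y\le x+t\}}\,w_-(x)\,w_+(x+t)\,dx\,\nu(dt)\le\frac C{q(y)}, \tag{20}$$
where
$$w_-(x)=e^{-\frac18\int_x^yb}\quad(x\le y),\qquad w_+(z)=q(z)^{-1}e^{-\frac18\int_y^za}\quad(z\ge y).$$

Write $a,q$ for the values at $y$. Since $b$ decreases and $aq$ increases along the line,
$$\int w_-\le8a,\qquad\int w_+\le\frac8{aq}.$$
So the Lebesgue part of $\nu$ contributes at most $64/q$ to (20).

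Over any grid of unit spacing, the sum of $w_-$ is at most $1+8a$, and the sum of $w_+$ is at most $C$ by (18). So the atoms of $\nu$ contribute at most
$$\min\Big\{\frac{8(1+8a)}{aq},\ Ca\Big\}.$$
The first entry is at most $72/q$ when $a\ge1$. The second is at most $2C/q$ when $a\le1$. ∎

### A.3 Proof of Lemma 7 and of (13)

Fix $x$ and $v$. Let $\partial$ stand either for $A\nabla_x$, where $A$ is a fixed matrix, or for $\partial_\alpha$. Accordingly, put
$$k_t=|AH(x+tv)v|\qquad\text{or}\qquad k_t=|\partial_v\dot U(x+tv)| .$$
With $j_t=k_t/q_t$, we have $|\partial\theta_t|=j_t$ and $|\partial a_t|=a_tj_t$.

Almost surely one of two cases occurs. In the first, $-\log V$ lies strictly inside a jump of $\Lambda$, and $\partial\tau=0$. In the second, $\tau$ is not a node, and $\partial\tau=-(\partial\Lambda)(\tau)/\Lambda'(\tau)$. Differentiate (4), and use (5) and the monotonicity of $a$:
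$$\frac{|\partial\tau|}2\le k_0+\frac{k_\tau}{a_\tau q_\tau}+\int_{[0,\tau]}j\,d\nu+2\sum_{u\in\mathcal N,\ u\le\tau}(j_u+j_{\underline u}). \tag{21}$$

*Second moment.* The density of $\tau$ is at most $a_tS(t)$, and $aq\ge1$. So the second term of (21) has second moment at most $\int k_t^2q_t^{-1}S(t)\,dt$. For the third term, Cauchy–Schwarz and (18) give
$$\mathbb E\Big(\int_{[0,\tau]}j\,d\nu\Big)^2\le C\int k_t^2q_t^{-1}\hat S(t)\,\nu(dt).$$
The last sum is the integral against $\mathcal N$ of the process $G_t=\mathbf 1_{\{t\le\tau\}}(j_t+j_{\underline t})$, which is predictable given $V$. Its second moment is at most
$$2\,\mathbb E\Big(\int G_t\,dt\Big)^2+2\,\mathbb E\int G_t^2\,dt\le2\,\mathbb E\Big(\int_{[0,\tau]}j\,d\nu\Big)^2+4\int j^2S\,d\nu .$$
Altogether,
$$\mathbb E\big[|\partial\tau|^2\mid x,v\big]\le Ck_0^2+C\int k_t^2q_t^{-1}\hat S(t)\,\nu(dt). \tag{22}$$

*Moments jointly with $\tau$.* Suppose that $k_t\le\bar k$ for all $t$. Then (21) gives
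$$|\partial\tau|\le C\bar k\Big(1+I_\tau+\sum_{u\in\mathcal N,\ u\le\tau}q_u^{-1}\Big).$$
Given $\mathcal N$, the density of $\tau$ away from the nodes is at most $a_te^{-\Lambda(t)}$. Under the weight $e^{-\Lambda(t)}/S(t)$, the process $\mathcal N\cap[0,t]$ is Poisson with intensity $1-a_u+a_{\underline u}\le1$. All cumulants of $\sum_{u\le t}q_u^{-1}$ are then at most $I_t$. Since $(1+I_t)^4\le Ce^{I_t/4}$, we obtain for $i=2,4$
$$\mathbb E\big[|\partial\tau|^i;\ \tau\in dt\mid x,v\big]\le C\bar k^i\,a_t\hat S(t)\,dt. \tag{23}$$

*Part (a).* By (19) with $y=x$, we have $\int a_t\hat S(t)\,dt\le4$. So (23) with $A=\mathrm{Id}$ and $\bar k=\varepsilon$ gives the bound on the fourth moment. As $\tau$ is locally Lipschitz, this bound and Fubini's theorem allow us to differentiate (2) in the weak sense. This gives $\mathbb E[vg^T\mid X]=-hH(X)$.

*Part (b).* Use (23), and change variables from $x$ to the midpoint $y=x+tv/2$. By (19), the resulting density of $(y,v)$ relative to $\pi\otimes\sigma$ is at most
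$$C\varepsilon^2\int_0^\infty a(y+t/2)\exp\Big(-\frac14\int_y^{y+t/2}a\Big)dt\le8C\varepsilon^2 .$$

*Part (c).* Apply (22) with the matrix $A(x)$, and use
$$|A(x)H(z)v|^2\le2|A(z)H(z)v|^2+2\varepsilon^2\|A(x)-A(z)\|^2 .$$
Lemma 12, with its last inequality applied entry by entry, gives
$$\mathbb E|A(X)g|^2\le\frac Cd\int\|AH\|^2d\pi+C\varepsilon^2\mathcal E(A).$$
Since $H^2\preceq\varepsilon H$, this proves (c).

*The estimates (13).* Take $\partial=\partial_\alpha$. The bound on the fourth moment is (23) with $\bar k=\eta$. The identity follows by differentiating (2) in $\alpha$. Finally, (22) and Lemma 12 give
$$\mathbb E\zeta^2\le C\iint(\partial_v\dot U)^2d\pi\,d\sigma\le C\eta^2/d .\qquad∎$$

### A.4 Proof of Lemma 8

In this proof, norms and inner products are those of $L^2(\pi)$. For $G\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ put
$$Q(G)=\|\nabla G\|^2+\langle G,HG\rangle,\qquad\delta G=-\operatorname{div}G+\nabla U\cdot G .$$
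Integration by parts gives
$$\|\delta G\|^2=\int\operatorname{tr}\big((\nabla G)^2\big)d\pi+\langle G,HG\rangle\le Q(G).$$
For a unit vector $e$,
$$e\cdot\int G\,d\pi=\operatorname{Cov}_\pi(e\cdot x,\delta G)\le\sqrt{C_P}\,\|\delta G\| .$$
Together with the Poincaré inequality for each coordinate of $G$, this yields
$$\|G\|^2\le2C_PQ(G). \tag{24}$$

Let $\mathcal L=\sum_i\partial_i^2-\nabla U\cdot\nabla$ act on each coordinate, and put $\Psi=-\mathcal LG+HG$. The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and $H$ is bounded. So by (24), such fields $\Psi$ are dense in $L^2(\pi;\mathbb R^d)$.

From $Q(G)=\langle G,\Psi\rangle$ and (24), we get $Q(G)\le2C_P\|\Psi\|^2$. Bochner's formula and convexity give
$$\|\nabla^2G\|\le\|\mathcal LG\|\le\|\Psi\|+\sqrt{\varepsilon Q(G)} .$$
Since $C_P=\kappa/\varepsilon\ge1$, it follows that
$$Q(G)+\|\nabla^2G\|^2\le C\,C_P\|\Psi\|^2. \tag{25}$$

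For a smooth, compactly supported field $w$, put $\delta_vw=-\partial_vw+(\partial_vU)w$. Then
$$\|\delta_vw\|^2=\|\partial_vw\|^2+\int(v^THv)|w|^2d\pi\le\|\partial_vw\|^2+\|w\|^2 .$$
Since $q\le2+|\partial_vU|$, we also have $\|qw\|\le2\|w\|+\|\delta_vw\|+\|\partial_vw\|$. So (16) gives
$$|\langle\varphi,\delta_vw\rangle|=\big|\langle\varphi-\varphi_v,\delta_vw\rangle+\langle\partial_v\varphi_v,w\rangle\big|\le C\sqrt{\mathcal E_v(\varphi)}\,\big(\|w\|+\|\partial_vw\|\big).$$

Take $w=\partial_vG$ and average over $v$. We have
$$-\mathcal LG=d\int\delta_v\partial_vG\,d\sigma,\qquad\int\big(\|\partial_vG\|^2+\|\partial_v^2G\|^2\big)d\sigma\le\frac{\|\nabla G\|^2+\|\nabla^2G\|^2}d .$$
With (25), this gives
$$|\langle\varphi,\mathcal LG\rangle|^2\le C\,C_P\,d\,\mathcal E(\varphi)\|\Psi\|^2 .$$
Also
$$|\langle\varphi,HG\rangle|^2\le\langle\varphi,H\varphi\rangle Q(G)\le2C_P\langle\varphi,H\varphi\rangle\|\Psi\|^2 .$$
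Hence
$$|\langle\varphi,\Psi\rangle|^2\le C\,C_P\big(d\,\mathcal E(\varphi)+\langle\varphi,H\varphi\rangle\big)\|\Psi\|^2$$
for a dense set of $\Psi$. Since $h=1/(4d)$, the lemma follows. ∎
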